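# Exact Rates and Limit Laws for Distributional Learning with Simulated Pre-Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional super-resolution perturbs each of $n$ inputs with $m$ simulated noise vectors and fits the model $Y=g\{\beta^\top(X+\varepsilon)\}$ by minimizing an energy loss. Wen and Jiang gave a consistency theorem for this estimator, without a rate. We show that the link and the index converge at rate $n^{-1/2}+(nm)^{-1/3}$, for every $m\ge2$ and every class of monotone links containing the truth. With Gaussian noise the link attains this rate on every compact interval, however far from the training domain. For the minimizer over all monotone links we derive the joint limit law. The error of the link is the sum of a Gaussian sampling term and an independent simulation term with Chernoff's distribution. Its rate is therefore exact, and it is $n^{-1/2}$ precisely when $m$ is at least of order $\sqrt n$. Bounding the slopes of the fitted link does not remove the cube-root term.

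## 1 Introduction

A super-resolution model is often trained on one kind of input and applied to another. In 4D Flow MRI, training pairs come mostly from fluid simulations, while predictions are needed for clinical scans. Wen and Jiang (2026) address this shift with distributional super-resolution (DSR), which builds on the engression method of Shen and Meinshausen (2025). Noise enters before the nonlinear map, so the outcomes carry information about that map beyond the range of the covariates.

The main estimation result of Wen and Jiang, their Theorem 2, states consistency of the estimated link $\hat g$ and index $\hat\beta$ for a scalar outcome. Its assumptions include bounded symmetric noise, a bounded outcome with density bounded away from zero, bi-Lipschitz links, and a covariate grid with logarithmically many points. It does not say how accurate the estimator is, or how many noise draws the loss needs.

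We answer both questions in terms of
$$r_n=n^{-1/2}+(nm)^{-1/3}.$$
Theorem 1 gives the rate $r_n$, with no logarithmic factor and no regularity of the fitted link beyond monotonicity. It allows continuous covariates, unbounded outcomes, and the Gaussian noise that DSR uses in practice. Theorem 2 gives the limit law in every regime of $m$. Theorem 3 shows that the simulation term persists in bi-Lipschitz classes.

The proofs write the loss as an integral, over outcome levels, of finite-dimensional least squares criteria. Bounding each level separately avoids the entropy of the link class. Simulation noise acts as a Brownian motion within a level and is asymptotically independent across levels. It therefore survives in the link but averages out, to first order, in the index.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

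## 2 Related Works

**Pre-additive noise models.** Shen and Meinshausen (2025) prove extrapolability, finite-sample bounds for quadratic models, and consistency for monotone Lipschitz links of one covariate. Wen and Jiang (2026) treat several covariates through an index. Šola, Shen and Bühlmann (2026) identify interactions from axis-aligned designs.

**Rates for the energy loss.** Chai, Fan and Gu (2026), Huang, Xu and Zhu (2026), and Chen, Guo and Shen (2026) bound the error of neural generators under the training law. The simulation term in the oracle inequality of Chai, Fan and Gu is at least of order $(nm)^{-1/2}$ on the squared scale, where ours is $(nm)^{-2/3}$. Tan, Li and Xue (2026) obtain sharper network rates by localization. These works concern larger models and give nonparametric upper bounds. We know of no earlier rate or limit law for the estimator studied here.

**Transformation models.** Other procedures estimate a monotone transformation at rate $n^{-1/2}$ (Horowitz, 1996; Ye and Duan, 1997). Our question is when the simulated energy loss achieves this. Integrated binary losses appear in Hothorn, Kneib and Bühlmann (2014). Balabdaoui, Henzi and Looser (2023) obtain the rate $n^{-1/3}$ in the larger distributional single-index model.

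**Simulation and cube-root asymptotics.** For parametric simulated moments, a fixed number of draws only inflates the variance (McFadden, 1989; Pakes and Pollard, 1989). Our criterion at one level is a bias-corrected simulated least squares criterion, as in Laffont, Ossard and Vuong (1995), with a discontinuous simulator. We analyze it with ideas of Chernoff (1964) and Kim and Pollard (1990). Studying a monotone estimator through its inverse, and averaging its nearly independent local errors, go back to Groeneboom (1985).

## 3 Model and Theoretic Results

### 3.1 The pre-additive noise model and its loss

Let $x_1,\dots,x_n\in\mathbb R^d$ be design points, which may change with $n$. Let $\varepsilon_{ij}$, $1\le i\le n$, $0\le j\le m$, be independent copies of a vector $\varepsilon$ with known law $\nu$, and put $Z_{ij}=x_i+\varepsilon_{ij}$. We observe
$$Y_i=g(\beta^\top Z_{i0})$$
and simulate the draws with $j\ge1$. The sequence $m=m_n\ge2$ is arbitrary, and $N=nm$. The index $\beta$ belongs to a compact set $B\subset\{b:b_1=1\}$.

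A *link* is a nondecreasing, left-continuous function $h:\mathbb R\to\mathbb R$. The loss of Wen and Jiang is
$$\mathcal L(h,b)=\frac1N\sum_{i=1}^n\sum_{j=1}^m|Y_i-h(b^\top Z_{ij})|-\frac1{2N(m-1)}\sum_{i=1}^n\sum_{j,k=1}^m|h(b^\top Z_{ij})-h(b^\top Z_{ik})|.$$
Write $F(u,b)=P(b^\top\varepsilon\le u)$, and let $F_{h,b}(y\mid x)$ be the distribution function of $h\{b^\top(x+\varepsilon)\}$. Gaussian noise always means centered Gaussian noise with nonsingular covariance.

### 3.2 Rate of estimation

**Theorem 1 (Convergence rate).** *Assume the following conditions.*

**(A1)** *$E\|\varepsilon\|<\infty$, and $P\{|b^\top\varepsilon-u|\le r(1+\|\varepsilon\|)\}\le Cr$ for all $b\in B$, $u\in\mathbb R$, $r>0$. There is an open interval $\mathcal U$ with $P(\beta^\top\varepsilon\in\mathcal U)=1$ such that $F$ is $C^1$ near $(u,\beta)$ whenever $u$ is not an endpoint of $\mathcal U$, and $f=\partial_uF(\cdot,\beta)$ is positive on $\mathcal U$.*

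**(A2)** *The empirical law of the $x_i$ converges weakly to a law $\mu$ whose support $\mathcal X$ is compact and contains the $x_i$. Either (i) $\mathcal X$ is convex and $\mu$ has a density, or (ii) the noise is Gaussian and $\mathcal X$ lies in no affine hyperplane.*

**(A3)** *$g$ is strictly increasing and locally Lipschitz, and $\sup_{x\in\mathcal X}E|g\{\beta^\top(x+\varepsilon)\}|^6<\infty$.*

*Let $\mathcal S$ be the open interval $\beta^\top\mathcal X+\mathcal U$. Let $\hat g$ be any random link and $\hat\beta\in B$ any random vector such that*
$$\mathcal L(\hat g,\hat\beta)\le\mathcal L(g,\beta)+O_P(r_n^2).\tag{1}$$
*Then, for every compact interval $J\subset\mathcal S$,*
$$\|\hat\beta-\beta\|+\|\hat g-g\|_{L^2(J)}=O_P(r_n),\qquad \sup_J|\hat g-g|\to0\ \text{ in probability}.$$
*Moreover, for every bounded test domain $\mathcal X'\subset\mathbb R^d$,*
$$\int_{g(J)}\sup_{x\in\mathcal X'}|F_{\hat g,\hat\beta}(y\mid x)-F_{g,\beta}(y\mid x)|^2\,dy=O_P(r_n^2).$$

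*Remark (conditions).* Inequality (1) holds for a minimizer over any class of links containing $g$, even one that changes with $n$. Condition (A2) covers i.i.d. designs, by conditioning, and balanced grids that refine a box. With Gaussian noise, $d+1$ design sites suffice.

Condition (A1) holds for uniform noise on a cube or ball, and for Gaussian noise. To check its probability bound in the Gaussian case, write $\varepsilon=aW+\varepsilon'$, with $W=b^\top\varepsilon$ independent of $\varepsilon'$. The event implies $|W-u|\le2r(1+\|\varepsilon'\|)$ or $|W-u|\le2r\|a\||W|$. Both have probability $O(r)$, because $W$ and $\log|W|$ have bounded densities.

*Remark (range of extrapolation).* For Gaussian noise, $\mathcal S=\mathbb R$. For bounded noise, changing $g$ outside the closure of $\mathcal S$ leaves the law of the data unchanged, and this can be done within the smooth bi-Lipschitz links. No estimator is then consistent there for all such links. The conclusion "for all $z\in\mathbb R$" in Wen and Jiang's theorem needs this restriction.

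### 3.3 Limit distribution

Put $p_{(t,b)}(x)=F(t-b^\top x,b)$ and $p_s=p_{(s,\beta)}$. Let $\dot p_s=(f_s,\dot p_s^{\,b})$ be the gradient of $p_{(t,b)}$ in $(t,b_2,\dots,b_d)$ at $(s,\beta)$, so that $f_s(x)=f(s-\beta^\top x)$. Set it to zero when $s-\beta^\top x$ is an endpoint of $\mathcal U$. With $\mu(\cdot)$ denoting integration, define for $s\in\mathcal S$
$$\gamma_s=\mu(f_s^2),\quad \tau_s=\mu\{f_sp_s(1-p_s)\},\quad \pi_s=\mu(f_s\dot p_s^{\,b})/\gamma_s,\quad \tilde p_s=\dot p_s^{\,b}-\pi_sf_s .$$
Both $\gamma_s$ and $\tau_s$ are positive. With $\eta_s(x,\varepsilon)=1\{\beta^\top(x+\varepsilon)\le s\}-p_s(x)$, let
$$\Sigma=\int_{\mathcal S}\mu(\tilde p_s\tilde p_s^\top)\,dg(s),\qquad \psi=\Sigma^{-1}\int_{\mathcal S}\tilde p_s\eta_s\,dg(s),\qquad \varphi_z=\pi_z^\top\psi-\frac{f_z\eta_z}{\gamma_z}.$$

Let $\mathbb G$ be the centered Gaussian process on $L^2(\mu\otimes\nu)$ whose covariance is the inner product. Let $\Xi=\arg\min_u\{u^2+\mathbb B(u)\}$, where $\mathbb B$ is a two-sided standard Brownian motion independent of $\mathbb G$. The law of $\Xi$ is Chernoff's distribution.

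**Theorem 2 (Limit law).** *Assume (A1)–(A3), that $\beta$ is interior to $B$ relative to $\{b_1=1\}$, and that either $g$ is bounded on $\mathcal S$ or the noise is Gaussian. Let $(\hat g,\hat\beta)$ minimize $\mathcal L$ over all links and all $b\in B$. Suppose that $n^{-1/2}/r_n\to\lambda$ and $m/(m-1)\to\kappa$. Then $\Sigma$ is finite and positive definite, and at every $z\in\mathcal S$ where $g'(z)$ exists and is positive,*
$$\frac1{r_n}\left((\hat\beta-\beta)_{2:d},\ \frac{\hat g(z)-g(z)}{g'(z)}\right)\Rightarrow\left(\lambda\,\mathbb G\psi,\ \ \lambda\,\mathbb G\varphi_z+(1-\lambda)\Big(\frac{4\kappa\tau_z}{\gamma_z^2}\Big)^{1/3}\Xi\right).$$
*The last coordinate of the limit is nondegenerate for every $\lambda\in[0,1]$.*

The minimizer exists by Lemma 1 below. The limits $\lambda$ and $\kappa$ always exist along subsequences, so the theorem covers three regimes.

| Draws | Link error at $z$ | Index error |
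|---|---|---|
| $m=o(\sqrt n)$ | order $(nm)^{-1/3}$, Chernoff | $o_P\{(nm)^{-1/3}\}$ |
| $m\asymp\sqrt n$ | order $n^{-1/2}$, Gaussian plus Chernoff | $\sqrt n(\hat\beta-\beta)_{2:d}\Rightarrow\mathbb G\psi$ |
| $m/\sqrt n\to\infty$ | order $n^{-1/2}$, Gaussian | $\sqrt n(\hat\beta-\beta)_{2:d}\Rightarrow\mathbb G\psi$ |

In particular, $\sqrt n\{\hat g(z)-g(z)\}$ is bounded in probability if and only if $\liminf m/\sqrt n>0$.

Under Gaussian noise no procedure improves uniformly on $n^{-1/2}$. The links $g$ and $g(\cdot+n^{-1/2})$ differ by this order at $z$, while the Kullback–Leibler divergence between their samples is the constant $1/\{2\operatorname{var}(\beta^\top\varepsilon)\}$.

### 3.4 Bi-Lipschitz links

The next result shows that the cube-root term remains when the fitted link cannot jump.

**Theorem 3 (Lower bound under slope constraints).** *Assume (A1)–(A3), with $\beta$ interior to $B$ as above. Let $\mathcal G$ consist of the links whose difference quotients lie in $[L_0,L_1]\subset(0,\infty)$. Suppose those of $g$ lie in a compact subset of $(L_0,L_1)$. Let $(\hat g,\hat\beta)$ minimize $\mathcal L$ over $\mathcal G\times B$, and let $m=o(\sqrt n)$. Then there are a compact interval $J\subset\mathcal S$ and $c_*>0$ such that*
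$$\liminf_{n\to\infty}P\{\|\hat g-g\|_{L^2(J)}\ge c_*(nm)^{-1/3}\}>0 .$$

## 4 Conclusion, limitation and discussion

The DSR link estimator has a sampling error of order $n^{-1/2}$ and a simulation error of order $(nm)^{-1/3}$, both inside the training domain and wherever the noise reaches beyond it. The two balance at $m\asymp\sqrt n$.

Our conditions dispense with the restrictions listed in Section 1. They add compactness of $B$, a nondegenerate limiting design and smoothness of the noise law, so the two sets of assumptions are not formally nested. As in Wen and Jiang's theorem, the outcome is scalar, the dimension is fixed, and the draws are held fixed during optimization. We do not determine the exact order of the index error when $m=o(\sqrt n)$.

## Appendix: Technical proofs

Constants $C$ and $c_0,c_1,\dots>0$ do not depend on $n$, $m$ or the level $y$. We write $\|\cdot\|_q$ for the $L^q(P)$ norm and $|u|_n^2=n^{-1}\sum_iu(x_i)^2$. Intervals $J\subset\mathcal S$ are compact and nondegenerate. The $\sigma$-field generated by the $\varepsilon_{i0}$ is $\mathcal D$. By (A1), uniformly for $x$ in a bounded set and $b\in B$,
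$$P\{|b^\top(x+\varepsilon)-t|\le r(1+\|x+\varepsilon\|)\}\le Cr,\qquad |p_\theta(x)-p_{\theta'}(x)|\le C\|\theta-\theta'\|.\tag{2}$$

### A.1 Decomposition by levels

For a link $h$ let $h^-(y)=\sup\{z:h(z)\le y\}$, so that $h(z)\le y$ if and only if $z\le h^-(y)$. Put $H=g^-$, $\hat H=\hat g^-$ and $\theta_y=(H(y),\beta)$. For $\theta=(t,b)\in[-\infty,\infty]\times B$, let $I_{ij}(\theta)=1\{b^\top Z_{ij}\le t\}$, $e_i=1\{Y_i\le y\}$, and
$$\ell_y(\theta)=\frac1{N(m-1)}\sum_i\sum_{1\le j\ne k\le m}\{I_{ij}(\theta)-e_i\}\{I_{ik}(\theta)-e_i\}.$$
Every summand is $0$ or $1$.

**Lemma 1.** *We have $\mathcal L(h,b)=\int\ell_y(h^-(y),b)\,dy$ and $\min_h\mathcal L(h,b)=\int\min_t\ell_y(t,b)\,dy$. A minimizer over all links and $B$ exists. For any such minimizer, $\hat H(y)$ minimizes $\ell_y(\cdot,\hat\beta)$ for every $y$.*

*Proof.* The first identity is the sample form of the classical relation between the energy and Cramér distances. It follows from $|u-v|=\int|1\{u\le y\}-1\{v\le y\}|\,dy$ and from
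$$|I-e|+|I'-e|-|I-I'|=2(I-e)(I'-e),\qquad I,I',e\in\{0,1\}.$$

For the second we use monotone selection, as in Topkis (1978). Fix $b$. The only term of $\ell_y$ involving both $t$ and $y$ is $-2N^{-1}\sum_{ij}e_iI_{ij}$. Hence $\ell_y(t',b)-\ell_y(t,b)$ is nonincreasing in $y$ when $t'>t$. The largest minimizer $t(y)$ in the finite set $\{b^\top Z_{ij}\}\cup\{\pm\infty\}$ is therefore nondecreasing in $y$. It is right-continuous and equals $+\infty$ for $y\ge\max Y_i$. For $y<\min Y_i$ replace it by $-\infty$, where the criterion is zero. Then $h(z)=\min\{y:t(y)\ge z\}$ is a link with $h^-=t(\cdot)$.

The minimum depends on $b$ only through the ordering of the $b^\top Z_{ij}$, so a joint minimizer exists. The last claim holds for almost every $y$ by the two identities. It holds for all $y$ because the indicators involved are right-continuous step functions of $y$. ∎

### A.2 Fluctuations at one level

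Let $w=w(y)=(1+|y|)^{-6}1\{y\in g(\mathcal S)\}$. The outcomes lie in $g(\mathcal S)$ almost surely. By (A3) and Markov's inequality, either $\sup_{\mathcal X}p_{\theta_y}$ or $\sup_{\mathcal X}(1-p_{\theta_y})$ is at most $Cw$. With $\eta_i=e_i-p_{\theta_y}(x_i)$ and $\ell_y^\infty=\min_{t=\pm\infty}\ell_y(t,\beta)$, this gives
$$E|\eta_i|+E\ell_y(\theta_y)+E\ell_y^\infty\le Cw.\tag{3}$$

Put $\Delta_\theta=p_\theta-p_{\theta_y}$ and $\rho(\theta)=|\Delta_\theta|_n+\|b-\beta\|$. Since $E\{\ell_y(\theta)\mid\mathcal D\}=n^{-1}\sum_i\{p_\theta(x_i)-e_i\}^2$, we can write
$$\ell_y(\theta)-\ell_y(\theta_y)=|\Delta_\theta|_n^2+G_1(\theta)+G_2(\theta),\qquad G_1(\theta)=-\frac2n\sum_i\Delta_\theta(x_i)\eta_i,\tag{4}$$
where $E\{G_2(\theta)\mid\mathcal D\}=0$.

We use the following maximal inequality (Pollard, 1990, Section 7). Let $\xi_i$ be independent. Let $\mathcal F$ have an envelope $\Phi$, and suppose its $L^2(Q)$ covering numbers at radius $\delta\|\Phi\|_{L^2(Q)}$ are at most $(A/\delta)^V$, for all finitely supported $Q$ and $0<\delta<1$. Then, for $q\ge2$,
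$$\Big\|\sup_{\phi\in\mathcal F}\Big|\sum_i\{\phi(\xi_i)-E\phi(\xi_i)\}\Big|\Big\|_q\le C_{A,V,q}\Big\|\sum_i\Phi(\xi_i)^2\Big\|_{q/2}^{1/2}.\tag{5}$$
VC-subgraph classes meet the covering condition for any envelope (van der Vaart and Wellner, 1996, Theorem 2.6.7).

**Lemma 2.** *For $q\ge2$, $r>0$ and $y\in\mathbb R$,*
$$\Big\|\sup_{\rho\le r}|G_1|\Big\|_q\le C_q\frac{w^{1/q}r}{\sqrt n},\qquad \Big\|\sup_{\rho\le r}|G_2|\Big\|_q\le C_q\Big(w^{1/q}\sqrt{\frac rN}+\frac r{\sqrt N}+\frac1N\Big).$$

*Proof.* By (2), $\rho(t,b)\le r$ implies $|\Delta_{(t,\beta)}|_n\le Cr$. The $t$ satisfying the latter bound form an interval $[t_-,t_+]\subset[-\infty,\infty]$ containing $H(y)$. We take suprema over $t\in[t_-,t_+]$ and $\|b-\beta\|\le r$. On this set the $\Delta_\theta$ have the envelope
$$\Phi=p_{(t_+,\beta)}-p_{(t_-,\beta)}+Cr,\qquad \Phi\ge r,\quad |\Phi|_n\le Cr .$$

To cover this class, first take a $\delta r$-net in $b$, with at most $(C/\delta)^{d-1}$ points. For fixed $b$ and $t<t'$, monotonicity gives
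$$Q(p_{(t',b)}-p_{(t,b)})^2\le2Q\{\Phi\,(p_{(t',b)}-p_{(t,b)})\}.$$
The monotone map $t\mapsto Q(\Phi p_{(t,b)})$ has range of length at most $2Q\Phi^2$, so $C/\delta^2$ values of $t$ suffice. Thus the covering condition holds. Multiplication by $\eta_i$ only reweights $Q$. Now (5) and $\|\eta_i\|_q\le Cw^{1/q}$ give the first bound.

For $G_2$ we use the representation of Hoeffding (1963). The average over $j\ne k$ is an average, over permutations of the draws, of averages over $\lfloor m/2\rfloor$ disjoint pairs. By Minkowski's inequality it suffices to treat one such arrangement. It has $M=n\lfloor m/2\rfloor\ge N/3$ pairs, which are independent given $\mathcal D$.

The summands are Boolean combinations of two half-space indicators and $e_i$, minus a fixed function. They form a VC-subgraph class whose index depends only on $d$. Let
$$D_{ij}=1\{t_--r\|Z_{ij}\|\le\beta^\top Z_{ij}\le t_++r\|Z_{ij}\|\}.$$
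Then $|I_{ij}(\theta)-I_{ij}(\theta_y)|\le D_{ij}$, and $ED_{ij}\le C\Phi(x_i)$ by (2). An envelope for the pair $(j,k)$ is
$$\Psi=D_{ij}|I_{ik}(\theta_y)-e_i|+D_{ik}|I_{ij}(\theta_y)-e_i|+D_{ij}D_{ik}\le3,$$
and $E(\Psi\mid\mathcal D)\le C\{\Phi(x_i)|\eta_i|+\Phi(x_i)^2\}$.

A sum $W$ of independent variables in $[0,3]$ satisfies $\|W\|_k\le C_k(1+EW)$. Applying this given $\mathcal D$, and then (3), yields
$$\Big\|\sum\Psi^2\Big\|_{q/2}\le C\{1+M(rw^{2/q}+r^2)\}.$$
Inequality (5), applied given $\mathcal D$, completes the proof. ∎

For $r\ge r_n$ both bounds are at most $C_q(w^{1/q}+r_n^{1/2})rr_n$. Summing over the radii $r=2^jr_n$ shows that
$$S_y=\sup_\theta\frac{|G_1(\theta)+G_2(\theta)|}{r_n^2\{1+\rho(\theta)/r_n\}^{4/3}}\quad\text{satisfies}\quad\|S_y\|_q\le C_q(w^{1/q}+r_n^{1/2}).$$
So $T_y=S_y+S_y^3$ has moments of every order bounded uniformly in $n$ and $y$. By Cauchy–Schwarz, $ET_y\le C(w^{1/2}+r_n^{1/2})$.

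Write $b=\beta+r_n(0,c)$ with $c\in\mathbb R^{d-1}$, and let $\hat c$ correspond to $\hat\beta$. Put $\alpha=|\Delta_\theta|_n/r_n$ and $\Lambda_y(\theta)=r_n^{-2}\{\ell_y(\theta)-\ell_y(\theta_y)\}$. Young's inequality gives, for all $\theta$,
$$|\Lambda_y(\theta)-\alpha^2|\le\tfrac12\alpha^2+CT_y(1+\|c\|)^{4/3}.\tag{6}$$
Let $V_y=\min[T_y,\ r_n^{-2}\{\ell_y(\theta_y)+\ell_y^\infty\}]$. Since $\ell_y\ge0$,
$$\Lambda_y(\theta)\ge-CV_y(1+\|c\|)^{4/3},\qquad EV_y\le Cw^{1/5}.\tag{7}$$
The second bound uses (3) and $\min(r_n^{1/2},w/r_n^2)\le w^{1/5}$. Note that $w^{1/5}$ is integrable.

### A.3 Curvature

**Lemma 3.** *(a) If $s_n\to s\in\mathcal S$ and $\delta_n\downarrow0$, then, uniformly over bounded admissible $v=(a,c)$,*
$$\big|\delta_n^{-1}\{p_{(s_n+\delta_na,\ \beta+\delta_n(0,c))}-p_{s_n}\}-v^\top\dot p_s\big|_n\to0 .$$
*(b) $\Gamma_s=\mu(\dot p_s\dot p_s^\top)$ is continuous and positive definite on $\mathcal S$.*

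*(c) For each $J$ there is $c_0>0$ such that $|p_\theta-p_s|_n\ge c_0\min\{1,\|\theta-(s,\beta)\|\}$ for all large $n$, all $s\in J$ and all $\theta$.*

*Proof.* (a) The convergence is uniform over those $x\in\mathcal X$ for which $s-\beta^\top x$ is at least $\delta$ from the endpoints of $\mathcal U$. On the other $x$ both terms are bounded, by (2). By (A2), the limiting frequency of those $x$ tends to zero with $\delta$.

(b) The gradient is bounded and $\mu$-almost everywhere continuous, which gives continuity of $\Gamma_s$. Suppose $v^\top\dot p_s=0$ $\mu$-almost everywhere.

In case (A2)(i), the set $O=\{x\in\operatorname{int}\mathcal X:s-\beta^\top x\in\mathcal U\}$ is open and nonempty. By continuity, on $O$,
$$(0,c)^\top x=a+\frac{(0,c)^\top\nabla_bF(u,\beta)}{f(u)},\qquad u=s-\beta^\top x .$$
The right side depends only on $\beta^\top x$, so $(0,c)$ is a multiple of $\beta$. In case (ii) the identity holds on $\mathcal X$ and its right side is affine in $u$. It therefore holds on $\mathbb R^d$, with the same consequence. As $\beta_1=1$, we get $c=0$ and then $a=0$.

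(c) We first show that $p_{(t,b)}=p_s$ on $\mathcal X$ forces $(t,b)=(s,\beta)$. Since $p_s$ takes values in $(0,1)$ somewhere on $\mathcal X$, $t$ is finite. In case (i), $p_s$ is strictly monotone in $\beta^\top x$ on $O$, while $p_{(t,b)}$ is constant in directions orthogonal to $b$. In case (ii), applying the normal quantile function gives an identity between affine functions. In both cases $b$ is a multiple of $\beta$. Hence $b=\beta$ and $t=s$.

If (c) fails, there is a subsequence with $s_n\to s\in J$ and $\theta_n\to\theta\in[-\infty,\infty]\times B$ along which $|p_{\theta_n}-p_{s_n}|_n/\min\{1,\|\theta_n-(s_n,\beta)\|\}\to0$. If $\theta\ne(s,\beta)$, the numerator tends to $\|p_\theta-p_s\|_{L^2(\mu)}>0$. If $\theta=(s,\beta)$, parts (a) and (b) bound the ratio away from zero. Both cases are contradictions. ∎

### A.4 Proof of Theorem 1

Integrate $\Lambda_y(\hat H(y),\hat\beta)$ over $y$. Use (6) and Lemma 3(c) on $g(J)$, and (7) elsewhere. Since $B$ is bounded, Lemma 1 and (1) give
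$$\|\hat c\|^2+r_n^{-2}\int_{g(J)}\min\{1,|\hat H-H|^2\}\,dy\le O_P(1)\,(1+\|\hat c\|)^{4/3}.$$
Hence $\hat c=O_P(1)$ and the integral is $O_P(r_n^2)$.

This holds for every $J$. As $\hat H$ is monotone and $H$ is continuous on $g(\mathcal S)$, we get $\hat H\to H$ locally uniformly there, in probability. Consequently $\hat g\to g$ locally uniformly on $\mathcal S$, and $\int_{g(J)}|\hat H-H|^2=O_P(r_n^2)$. The claim about distribution functions follows from (2), because $F_{h,b}(y\mid x)=p_{(h^-(y),b)}(x)$.

Finally, take $J'\subset\mathcal S$ with $J$ in its interior, and let $L$ be the Lipschitz constant of $g$ on $J'$. With probability tending to one, $\hat g(J)\subset g(J')$. If $y$ lies strictly between $g(z)$ and $\hat g(z)$, then $z$ lies between $H(y)$ and $\hat H(y)$, and $|y-g(z)|\le L|H(y)-z|$. Integrating $2|y-g(z)|$ over the region between the two graphs gives
$$\int_J(\hat g-g)^2\,dz\le L\int_{g(J')}(\hat H-H)^2\,dy=O_P(r_n^2).\qquad∎$$

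### A.5 The local process

From now on $\beta$ is interior to $B$. For $s_n\to s\in\mathcal S$ and $v=(a,c)$, let
$$\theta_n(v)=(s_n+r_na,\ \beta+r_n(0,c)),\qquad \Lambda_{n,s}(v)=\Lambda_{g(s_n)}\{\theta_n(v)\}.$$
We take $s_n=s$ unless stated otherwise. For bounded, $\mu\otimes\nu$-almost everywhere continuous $\phi$ with $E\phi(x,\varepsilon)=0$ for all $x$, put $\mathbb G_n\phi=n^{-1/2}\sum_i\phi(x_i,\varepsilon_{i0})$.

**Lemma 4.** *Suppose the limits $\lambda,\kappa$ exist, and fix finitely many distinct $s\in\mathcal S$. Every subsequence has a further subsequence along which, jointly in $s$ and uniformly on compact sets,*
$$\Lambda_{n,s}(v)\Rightarrow v^\top\Gamma_sv-2\lambda v^\top\mathbb G(\dot p_s\eta_s)+W_s(v).\tag{8}$$
*The convergence is joint with $\mathbb G_n\phi\Rightarrow\mathbb G\phi$ for any finitely many $\phi$ as above. The $W_s$ are continuous centered Gaussian processes, independent of each other and of $\mathbb G$, with*
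$$E\{W_s(a,c)-W_s(a',c)\}^2=\sigma_s^2|a-a'|,\qquad\sigma_s^2=4\kappa(1-\lambda)^3\tau_s .$$

*Proof.* Divide (4) by $r_n^2$. By Lemma 3(a), the first term tends to $v^\top\Gamma_sv$ locally uniformly. For fixed $v$, the second differs from $-2\lambda v^\top\mathbb G_n(\dot p_s\eta_s)$ by a centered variable whose variance tends to zero.

*Tightness.* Consider a ball of radius $\delta\le1$ in $v$. The increments of $\Delta_\theta$ from its center form a Lipschitz-parametrized class with envelope $C\delta r_n$. By (2), the probability that $I_{ij}$ is nonconstant on the ball is at most $C\delta r_n$. Applying (5) as in Lemma 2, the oscillation of $r_n^{-2}(G_1+G_2)$ on the ball has $L^q$ norm at most $C_q(\sqrt\delta+r_n)$. The maximum over $O(\delta^{-d})$ such balls has norm at most $C_q\delta^{-d/q}(\sqrt\delta+r_n)$. Taking $q>2d$ proves asymptotic equicontinuity.

*Finite-dimensional limits.* If $\lambda=1$, then $r_n^{-2}G_2\to0$ by Lemma 2, and the central limit theorem for $\mathbb G_n$ finishes the proof. Otherwise $Nr_n^3\to(1-\lambda)^{-3}$, and $mr_n\le Nr_n^3=O(1)$. Set
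$$d_{ij}=I_{ij}\{\theta_n(v)\}-I_{ij}\{\theta_n(0)\},\qquad u_{ij}=I_{ij}\{\theta_n(0)\}-e_i,\qquad \bar u_{ij}=\frac1{m-1}\sum_{k\ne j}u_{ik}.$$
Then $E|d_{ij}|\le Cr_n$. With $\Delta_i=Ed_{ij}$,
$$G_2=\frac2N\sum_{i,j}(d_{ij}-\Delta_i)\bar u_{ij}+\frac2N\sum_{i,j}\Delta_i\{u_{ij}-E(u_{ij}\mid\mathcal D)\}+\frac{\sum_i\sum_{j\ne k}(d_{ij}d_{ik}-\Delta_i^2)}{N(m-1)}.$$
The last two terms have variance $O(r_n^2/N)=o(r_n^4)$; for the last one, use disjoint pairs. The first term, divided by $r_n^2$, is $\sum_i\xi_i$, where
$$\xi_i=\frac2{Nr_n^2}\sum_j(d_{ij}-\Delta_i)\bar u_{ij}.$$
The $\xi_i$ are independent and centered given $\mathcal D$, so their sum is uncorrelated with $\mathbb G_n\phi$. Since $\sum_j|d_{ij}|$ is binomial with mean $O(mr_n)=O(1)$,
$$\sum_iE\xi_i^4\le C(Nr_n^2)^{-4}Nr_n\to0 .$$
Lyapunov's theorem thus applies jointly whenever the covariances converge.

To compute them, consider two choices $(s,v)$ and $(s',v')$, marking the second by primes. For $j\ne j'$, expand $\bar u_{ij}\bar u'_{ij'}$. Only the term $u_{ij'}u'_{ij}/(m-1)^2$ contributes to the expectation, since otherwise some centered factor is independent of all the others. Therefore
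$$\operatorname{cov}\Big(\sum_i\xi_i,\sum_i\xi_i'\Big)=\frac4{N^2r_n^4}\sum_i\big\{m\operatorname{cov}(d_{i1},d'_{i1})\,E(\bar u_{i1}\bar u'_{i1})+O(r_n^2)\big\}.\tag{9}$$
This is bounded. We may therefore pass to a subsequence along which it converges on a countable dense set of $v,v'$.

If $s\ne s'$, then $d_{i1}d'_{i1}\ne0$ forces $\|\varepsilon_{i1}\|\ge c_1/r_n$ for large $n$. This has probability $o(r_n)$ because $E\|\varepsilon\|<\infty$, so (9) tends to zero.

For an increment from $(a',c)$ to $(a,c)$ at one level, the half-spaces are nested. By Lemma 3(a), the increment of $d_{i1}$ has variance $r_n\{|a-a'|f_s(x_i)+o(1)\}$, where the $o(1)$ is in the norm $|\cdot|_n$. Also
$$E\bar u_{i1}^2=\frac m{m-1}\,p_{s_n}(x_i)\{1-p_{s_n}(x_i)\}.$$
Substitution in (9) gives $\sigma_s^2|a-a'|$ in the limit. ∎

**Lemma 5.** *Let $R_{n,s}(c)$, $s\in J$, $\|c\|\le K$, be processes with $\sup_{n,s}\|\sup_c|R_{n,s}(c)|\|_4<\infty$, asymptotically equicontinuous in $c$ for each $s$. Suppose that, for each $c$ and $s\ne s'$, every subsequential weak limit of $R_{n,s}(c)R_{n,s'}(c)$ has mean zero. Then $\sup_c|\int_JR_{n,s}(c)\,dg(s)|\to0$ in probability.*

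*Proof.* Uniform integrability gives $ER_{n,s}(c)R_{n,s'}(c)\to0$. The measure $dg$ has no atoms, so by dominated convergence the integral tends to zero in $L^2$ for each $c$. Let $\omega_{n,s}(\delta)$ be the modulus of continuity of $R_{n,s}$. Uniform integrability also gives $\lim_{\delta\to0}\limsup_nE\omega_{n,s}(\delta)=0$. By reverse Fatou and dominated convergence, the same holds after integration over $J$. A finite net in $c$ completes the proof. ∎

### A.6 Proof of Theorem 2

Let $\Pi_y(c)=\min_t\Lambda_y\{t,\beta+r_n(0,c)\}$ and $\Pi(c)=\int\Pi_y(c)\,dy$. By Lemma 1, $\hat c$ minimizes $\Pi$. By Theorem 1 it is tight. We work on $\|c\|\le K$ for an arbitrary $K$.

**Step 1. Levels in $g(J)$.** For $s\in J$ and large $n$, (6), (2) and Lemma 3(c) give
$$\Lambda_{n,s}(a,c)\ge c_1\min(a^2,r_n^{-2})-CT_{g(s)},\qquad \Lambda_{n,s}(0,c)\le C(1+T_{g(s)}).\tag{10}$$
Thus the minimizing values of $a$ are $O_P(1)$ uniformly in $c$, and $\sup_c|\Pi_{g(s)}(c)|$ has bounded moments. We may therefore take minima over $a$ in (8).

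Since $f_s$ and $\tilde p_s$ are orthogonal in $L^2(\mu)$, the limit in (8) equals
$$\gamma_s(a-a^*)^2+W_s(a,c)+c^\top\mu(\tilde p_s\tilde p_s^\top)c-2\lambda c^\top\mathbb G(\tilde p_s\eta_s)-\frac{\lambda^2\{\mathbb G(f_s\eta_s)\}^2}{\gamma_s},\tag{11}$$
where $a^*=a_s^*(c)=\lambda\mathbb G(f_s\eta_s)/\gamma_s-\pi_s^\top c$.

Let $\chi_s=E\min_u\{\gamma_su^2+\sigma_s\mathbb B(u)\}$, which is bounded on $J$ and does not depend on $c$. Define $R_{n,s}(c)$ by subtracting from $\Pi_{g(s)}(c)$ both $\chi_s$ and the last three terms of (11), with $\mathbb G_n$ in place of $\mathbb G$. Its subsequential limits have the form
$$W_s(a^*,c)+\min_u\{\gamma_su^2+W_s(a^*+u,c)-W_s(a^*,c)\}-\chi_s .$$
Given $\mathbb G$, the increment process here is distributed as $\sigma_s\mathbb B$. Hence, given $\mathbb G$, these limits have mean zero and are independent for distinct $s$. Lemma 5 yields, uniformly in $\|c\|\le K$,
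$$\int_{g(J)}\{\Pi_y(c)-\Pi_y(0)\}\,dy=c^\top\Big\{\int_J\mu(\tilde p_s\tilde p_s^\top)\,dg(s)\Big\}c-2\lambda c^\top\mathbb G_n\phi_J+o_P(1).\tag{12}$$
Here $\phi_J=\int_J\tilde p_s\eta_s\,dg(s)$ is bounded and, by dominated convergence, continuous.

**Step 2. The remaining levels.** For $s\in\mathcal S$, $x\in\mathcal X$ and $b$ near $\beta$,
$$|p_{(s,b)}(x)-p_s(x)|^2\le Cw\{g(s)\}\|b-\beta\|^2.\tag{13}$$
If $g$ is bounded on $\mathcal S$, this follows from (2). For Gaussian noise, the squared gradient in $b$ is at most $C\exp[-2s^2/\{3\operatorname{var}(\beta^\top\varepsilon)\}]$ near $\beta$. This is at most $C\min\{p_s(x),1-p_s(x)\}\le Cw\{g(s)\}$.

Bound $\Pi_y(c)$ below by (7). Bound it above by trying $t=\pm\infty$ and, for $y\in g(\mathcal S)$, also $t=H(y)$, using (6) and (13). This gives
$$\sup_{\|c\|\le K}|\Pi_y(c)|\le C\{w(y)+V_y\}.$$
So the levels outside $g(J)$ contribute at most $C\int_{\mathbb R\setminus g(J)}w^{1/5}$ in mean, which vanishes as $J\uparrow\mathcal S$.

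By (13), $\mu(\|\tilde p_s\|^2)\le\mu(\|\dot p_s^{\,b}\|^2)\le Cw\{g(s)\}$. Thus $\Sigma$ is finite, and it is positive definite by Lemma 3(b). Since $w^{1/2}$ is integrable, $\phi_J\to\Sigma\psi$ in $L^2(\mu\otimes\nu)$.

Letting $n\to\infty$ and then $J\uparrow\mathcal S$ in (12) gives
$$\Pi(c)-\Pi(0)\Rightarrow c^\top\Sigma c-2\lambda c^\top\Sigma\,\mathbb G\psi$$
locally uniformly, and jointly with (8) along its subsequences. Tight minimizers of processes converging in this way converge to the minimizer of a continuous limit when it is unique (van der Vaart and Wellner, 1996, Theorem 3.2.2). Hence $\hat c\Rightarrow\lambda\mathbb G\psi$, jointly with (8).

**Step 3. The link.** Fix $u\in\mathbb R$ and put $s_n=z+r_nu$. By Lemma 1,
$$\hat a=r_n^{-1}[\hat H\{g(s_n)\}-s_n]$$
minimizes $\Lambda_{n,z}(\cdot,\hat c)$. It is tight by (10), applied at $s_n$. The limit of $\hat c$ is a function of $\mathbb G$, and so is independent of $W_z$. A parabola plus Brownian motion has an almost surely unique minimizer (Kim and Pollard, 1990). Therefore (11) and Brownian scaling give, jointly with $\hat c$,
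$$\hat a\Rightarrow a_z^*(\lambda\mathbb G\psi)+(\sigma_z/\gamma_z)^{2/3}\Xi=-\lambda\mathbb G\varphi_z+(\sigma_z/\gamma_z)^{2/3}\Xi .$$
This joint law depends neither on the subsequence nor on $u$. Moreover,
$$\hat g(z)\le g(z+r_nu)\iff z\le\hat H\{g(s_n)\}\iff-\hat a\le u .$$
Symmetry of $\Xi$ and differentiability of $g$ at $z$ now give the stated limit.

The limit is nondegenerate for $\lambda<1$ because $\tau_z>0$. For $\lambda=1$, fix $x$ and view $\varphi_z$ as a function of $\beta^\top(x+\varepsilon)$. The term $\pi_z^\top\psi$ has a version continuous near $z$, whereas $f_z\eta_z$ jumps at $z$ whenever $z-\beta^\top x\in\mathcal U$. Such $x$ have positive $\mu$-measure, and for them the index has positive density around $z$. Hence $\varphi_z\ne0$ in $L^2(\mu\otimes\nu)$. ∎

### A.7 Proof of Theorem 3

Here $r_n\sim N^{-1/3}$, $mr_n\to0$ and $\lambda=0$.

**Step 1. Some admissible link lowers the loss by order $r_n^2$.** Inside a fixed compact interval of $\mathcal S$, take a number of order $1/r_n$ of disjoint cells $[s_l,s_l+r_n)$. Let $0\le\zeta\le1$ be a nonzero smooth function supported in $(0,1)$, and put $\zeta_l(s)=\zeta\{(s-s_l)/r_n\}$. For small fixed $\delta$, the function
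$$h=g+\delta r_n\sum_l\pm\zeta_l$$
belongs to $\mathcal G$ for every choice of signs. Let $U_{ij}=\beta^\top Z_{ij}$ and
$$\xi_{ij}=\operatorname{sgn}(U_{ij}-U_{i0})-\frac1{m-1}\sum_{k\ge1,\,k\ne j}\operatorname{sgn}(U_{ij}-U_{ik}),\qquad A_l=\frac1N\sum_{i,j}\zeta_l(U_{ij})\xi_{ij}.$$

The second sum in $\mathcal L(\cdot,\beta)$ is linear on increasing links. For the first, use $|u+v|-|u|\le v\operatorname{sgn}u+2|v|1\{|u|\le|v|\}$. Choosing the sign of each cell opposite to that of $A_l$ gives
$$\mathcal L(h,\beta)-\mathcal L(g,\beta)\le-\delta r_n\sum_l|A_l|+R,\qquad R=\frac{2\delta r_n}N\sum_{i,j}1\{|U_{ij}-U_{i0}|\le\delta r_n/L_0\}.$$
By (2), $ER\le C\delta^2r_n^2$.

Given $U_{ij}=s$, the variable $\xi_{ij}$ has mean zero and variance at least $4p_s(x_i)\{1-p_s(x_i)\}$. The function $f(u)F(u,\beta)\{1-F(u,\beta)\}$ is continuous, so the design average of $f_sp_s(1-p_s)$ tends to $\tau_s>0$ locally uniformly in $s$. The diagonal terms of $E(NA_l)^2$ are therefore of exact order $Nr_n$. The other terms total $O(nm^2r_n^2)=o(Nr_n)$. Hence $EA_l^2\asymp r_n^4$, uniformly in $l$.

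Independence over $i$ and the binomial moment bound give $E(NA_l)^4\le C\{(Nr_n)^2+Nr_n\}$, so $EA_l^4\le Cr_n^8$. By Hölder's inequality, $E|A_l|\ge c_1r_n^2$. Thus $\sum_l|A_l|$ has mean at least $c_2r_n$ and $L^2$ norm at most $Cr_n$.

Apply the Paley–Zygmund inequality to this sum and Markov's inequality to $R$, with $\delta$ small. We obtain $c_3,c_4>0$ such that, for large $n$,
$$P\{\mathcal L(\hat g,\hat\beta)-\mathcal L(g,\beta)\le-c_3r_n^2\}\ge c_4.\tag{14}$$

**Step 2. Links very close to $g$ cannot lower it that much.** By Theorem 1, choose $K$ with $P(\|\hat c\|>K)\le c_4/5$ for large $n$. By (7), choose $J$ so that, outside a further event of probability $c_4/5$, the levels outside $g(J)$ contribute at least $-c_3/5$ to $\int\Lambda_y(\hat H(y),\hat\beta)\,dy$.

For $s\in J$ put $\hat a(s)=[\hat H\{g(s)\}-s]/r_n$. The slope bound gives $|\hat a(s)|\le|\hat g(s)-g(s)|/(L_0r_n)$. For $0<\delta'\le1$ let
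$$\omega_{n,s}=\sup_{|a|\le\delta',\ \|c\|\le K}|\Lambda_{n,s}(a,c)-\Lambda_{n,s}(0,c)| .$$
On $\|\hat c\|\le K$, (10) gives
$$\Lambda_{n,s}\{\hat a(s),\hat c\}\ge\Lambda_{n,s}(0,\hat c)-\omega_{n,s}-C(1+T_{g(s)})1\{|\hat a(s)|>\delta'\}.$$
We integrate the three terms over $J$ against $dg$.

- Apply Lemma 5 to $\Lambda_{n,s}(0,c)-(0,c)^\top\Gamma_s(0,c)$. Its hypotheses follow from (10) and Lemma 4, since $\lambda=0$ and $\kappa$ exists along subsequences. The first integral is therefore at least $-o_P(1)$.
- By (6) and the equicontinuity in Lemma 4, the argument of Lemma 5 gives $\lim_{\delta'\to0}\limsup_nE\int_J\omega_{n,s}\,dg=0$. Fix $\delta'$ so that, for large $n$, this integral exceeds $c_3/5$ with probability at most $c_4/5$.
- If $\|\hat g-g\|_{L^2(J)}\le c_*r_n$, the set $\{|\hat a|>\delta'\}$ has $dg$-measure at most $C(c_*/\delta')^2$. By Cauchy–Schwarz, the third integral is then at most $c_*/\delta'$ times a tight variable that does not depend on $c_*$. Fix $c_*$ so that this bound exceeds $c_3/5$ with probability at most $c_4/5$.

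Outside an event of probability $4c_4/5+o(1)$, the inequality $\|\hat g-g\|_{L^2(J)}\le c_*r_n$ therefore implies $\mathcal L(\hat g,\hat\beta)-\mathcal L(g,\beta)>-c_3r_n^2$. Comparison with (14) gives
$$\liminf_nP\{\|\hat g-g\|_{L^2(J)}>c_*r_n\}\ge c_4/5.\qquad∎$$
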